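\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\smallskip}

\begin{document}
\title{Classical-Quantum Arbitrarily Varying Wiretap Channel:
Secrecy Capacity at Fixed Error and Leakage, and Optimality of the Weak Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arbitrarily varying classical-quantum wiretap channels with finitely many inputs and states and finite-dimensional outputs. Boche, Cai, Deppe, and N\"otzel found the secrecy capacity $C_s$ when the legal channel is not symmetrizable and both error and leakage vanish. For the same channels we give an exact multi-letter formula for the capacity $C_s(\epsilon,\delta)$ at every asymptotic error $\epsilon<1$ and trace distance leakage $\delta<1$. We then determine by what factor it can exceed $C_s$ when $\epsilon+\delta<1$. The weak converse bounds this factor by $1/(1-\epsilon-\delta)$, and we construct channels that come arbitrarily close to the bound. Thus for every positive tolerance, however small, there is a channel on which the strong converse fails. For channels with commuting outputs we prove that it holds whenever $\epsilon+\delta<1$.
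\end{abstract}

\tableofcontents

\section{Introduction}

A classical message that travels on quantum carriers can be attacked in two ways. An eavesdropper may collect part of the signal, and a jammer may change the behavior of the channel from one use to the next. A secrecy capacity says how fast one can communicate if both attacks must fail with probability tending to one. Our subject is how much is gained if a fixed error probability and a fixed leakage are tolerated.

A channel with a jammer is modeled as an arbitrarily varying channel \cite{BBT}. Without shared randomness its capacity is zero or equal to the randomness assisted capacity \cite{Ahl78}, and the first case occurs exactly when the channel is symmetrizable \cite{Er,CN}. The classical-quantum version of this result is in \cite{AB}. A strong converse for its randomness assisted capacity is proved in \cite{BBJN}: tolerating an error $\epsilon<1$ does not increase the rate.

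A channel with an eavesdropper is modeled as a wiretap channel \cite{Wy,CK}. For quantum outputs its capacity was found in \cite{De,CWY}. Here too a strong converse holds, as long as error plus leakage stays below one. For classical channels see \cite{GW,TW}. For all finite-dimensional quantum channels this was recently shown in \cite{BT}, and the exact exponent is given in \cite{CHT}.

Boche, Cai, Deppe, and N\"otzel \cite{BCDN} treat both attacks together. Their main theorem states that if the legal channel is not symmetrizable, then the secrecy capacity is
\begin{equation}\label{old}
C_s=\lim_{k\to\infty}\frac1k\max_{U\to X^k}
\Bigl(\min_{q}\chi(U;W_q^{\otimes k})-\max_{t^k}\chi(U;V_{t^k})\Bigr),
\end{equation}
and that it is reached by two-part code words in which both parts are secure. (The notation is explained in Section \ref{defs}.) For classical channels the same rate is achievable with maximal error and semantic security \cite{BCCG}. These results require error and leakage to vanish. The strong converses of \cite{BT,CHT} can be applied to each memoryless jamming strategy separately. This bounds the rate by the smallest capacity of the resulting wiretap channels, which, as we shall see, can be far above (\ref{old}).

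In this work we extend (\ref{old}) to all tolerances. For a non-symmetrizable legal channel, Theorem \ref{main} gives a multi-letter formula for the capacity $C_s(\epsilon,\delta)$ at every asymptotic error $\epsilon<1$ and leakage $\delta<1$. The direct part holds for maximal error and worst-case pairs of messages. The converse holds for the average criteria, even with shared randomness.

Since the strong converse holds for each attack alone, one might expect $C_s(\epsilon,\delta)=C_s$, at least for small tolerances. For commuting outputs and $\epsilon+\delta<1$ we show that this is so. In general it fails as badly as Fano's inequality permits. For all integers $T\geq2$ and $M\geq1$, Theorem \ref{sharp} provides a non-symmetrizable channel with $T$ states such that
\[
\left|C_s(\epsilon,\delta)-\frac{M}{\lceil T(1-\epsilon-\delta)\rceil}\right|\leq1
\qquad\text{whenever }\epsilon+\delta<1 .
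\]
It follows that in this range the supremum of $C_s(\epsilon,\delta)/C_s$ over all channels with $C_s>0$ equals $1/(1-\epsilon-\delta)$.

For compound channels, whose state is constant, it has long been known that a sender can gain by giving up a randomly chosen set of states \cite{AW}. A jammer can normally defeat this strategy by mixing his states. In our channels, mixing any two states opens a new secret link. That a mixture of channels can be better than its components was observed in \cite{SY}, and superactivation of the private capacity was found in \cite{ZW}. We need arbitrarily many channels, each nearly useless at every block length, any two of which are very useful together. We obtain them from a classical wiretap channel that a public quantum channel activates, but only at an arbitrarily poor exchange rate.

Deterministic codes for symmetrizable channels with $\epsilon\geq\frac12$ are not treated here.

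Section \ref{defs} contains the definitions and the standard tools. In Section \ref{density} we introduce the information density used in the converse, and in Section \ref{formula} we prove the capacity formula. In Section \ref{bounds} we compare $C_s(\epsilon,\delta)$ with $C_s$. Sections \ref{activation} and \ref{optimal} contain the construction.

\section{Basic Definitions and Code Concepts}\label{defs}

All alphabets are finite and all Hilbert spaces are finite-dimensional. We write $P(\mathbf A)$ for the distributions on $\mathbf A$ and $\mathcal S(H)$ for the states on $H$. Logarithms are to base $2$, and the logarithm of a positive semidefinite operator is set to zero on its kernel. The symbols $S$, $D$, $I$, and $h$ denote von Neumann entropy, relative entropy, quantum mutual information, and binary entropy. Spectral projectors are written $\{L\geq c\}$ and $\{L\le c\}$. We put $\Var_\omega(L):=\tr\omega L^2-(\tr\omega L)^2$.

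A classical-quantum channel is a map $N:\mathbf A\to\mathcal S(H)$, extended linearly to $P(\mathbf A)$. If $U$ is jointly distributed with the input, then $\chi(U;N)$ is the Holevo quantity between $U$ and the output.

\begin{definition}
An \textbf{arbitrarily varying classical-quantum wiretap channel} is a family $\{(W_t,V_t):t\in\theta\}$, indexed by a finite set $\theta$, of channels $W_t:\mathbf A\to\mathcal S(H)$ to the legal receiver and $V_t:\mathbf A\to\mathcal S(H')$ to the eavesdropper. For $t^n\in\theta^n$ let $W_{t^n}:=W_{t_1}\otimes\dots\otimes W_{t_n}$, and define $V_{t^n}$ likewise. The channel is \textbf{symmetrizable} if there are distributions $\tau(\cdot|x)$ on $\theta$ with
\[\sum_t\tau(t|x)W_t(x')=\sum_t\tau(t|x')W_t(x)\qquad\text{for all }x,x'\in\mathbf A .\]
\end{definition}

For $q\in P(\theta)$ we put
\[
W_q:=\sum_tq(t)W_t,\qquad \hat V_q:=\sum_tq(t)|t\rangle\langle t|\otimes V_t .
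\]
We fix a number $d\geq2$ that bounds the output dimensions of these channels.

\begin{definition}
An $(n,J)$ \textbf{code} $\mathcal C$ consists of distributions $E(\cdot|j)\in P(\mathbf A^n)$ and a measurement $\{D_j\}$ on $H^{\otimes n}$, where $j=1,\dots,J$. With $\rho_{j,t^n}:=V_{t^n}(E(\cdot|j))$ let
\[
\mathrm{err}(j,t^n):=1-\tr W_{t^n}(E(\cdot|j))D_j,\qquad
\mathrm{dist}(j,j',t^n):=\tfrac12\|\rho_{j,t^n}-\rho_{j',t^n}\|_1 .
\]
The \textbf{error} and the \textbf{leakage} of the code are
\[
P_e(\mathcal C,t^n):=\frac1J\sum_j\mathrm{err}(j,t^n),\qquad
\Delta(\mathcal C,t^n):=\min_{\sigma}\frac1{2J}\sum_j\|\rho_{j,t^n}-\sigma\|_1,
\]
where $\sigma$ ranges over states. They are at most the \textbf{maximal error} $\max_j\mathrm{err}(j,t^n)$ and the \textbf{maximal leakage} $\max_{j,j'}\mathrm{dist}(j,j',t^n)$, respectively.
\end{definition}

As in \cite{BCDN}, such a code is called deterministic, although the sender may use private randomness.

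\begin{definition}
Let $\epsilon,\delta\in[0,1)$. A rate $R$ is \textbf{$(\epsilon,\delta)$-achievable} if there are $(n,J_n)$ codes $\mathcal C_n$ with $\liminf\frac1n\log J_n\geq R$ and
\[
\limsup_{n\to\infty}\max_{t^n}P_e(\mathcal C_n,t^n)\leq\epsilon,\qquad
\limsup_{n\to\infty}\max_{t^n}\Delta(\mathcal C_n,t^n)\leq\delta .
\]
The supremum of these rates is $C_s(\epsilon,\delta)$, and $C_s:=C_s(0,0)$. The \textbf{randomness assisted} capacity $C_{ran}(\epsilon,\delta)$ is defined in the same way, except that the code is drawn at random from a finite family of $(n,J_n)$ codes, and $P_e$ and $\Delta$ are averaged over this choice before the maximum over $t^n$ is taken.
\end{definition}

The capacity formula uses the following quantities.

\begin{definition}\label{defF}
A \textbf{scheme} $\p$ of length $k$ is a joint distribution of a finite random variable $U$ and an input $X^k\in\mathbf A^k$. Its \textbf{profiles} are the functions on $P(\theta)$ given by
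\[
b_\p(q):=\frac1k\chi(U;W_q^{\otimes k}),\qquad
e_\p(q):=\frac1k\chi(U;\hat V_q^{\otimes k})=\frac1k\sum_{t^k}q^k(t^k)\chi(U;V_{t^k}) .
\]
Let $F(\epsilon,\delta)$ be the supremum of all $R\geq0$ for which there is a finitely supported distribution $\mu$ on pairs $(\p,\lambda)$, with $\lambda\geq0$, such that
\begin{equation}\label{adm}
\mu\{b_\p(q)<R+\lambda\}\leq\epsilon\quad\text{and}\quad
\mu\{e_\p(q)>\lambda\}\leq\delta\qquad\text{for all }q\in P(\theta).
\end{equation}
\end{definition}

The number $\lambda$ will be the rate of the randomness spent on confusing the eavesdropper. Concatenating independent schemes averages their profiles in proportion to their lengths. In particular, repeating a scheme does not change its profiles.

We use three published results.

\begin{lemma}[\cite{AB}]\label{AB}
If the channel is not symmetrizable, there are codes of positive asymptotic rate with $\max_{t^n}P_e\to0$. No secrecy is asserted.
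\end{lemma}

\begin{lemma}[\cite{HN}]\label{HN}
If $0\leq L\leq\id$ and $L'\geq0$, then
$\id-(L+L')^{-1/2}L(L+L')^{-1/2}\leq2(\id-L)+4L'$.
\end{lemma}

\begin{lemma}[\cite{Wi}]\label{AFW}
If $\frac12\|\rho^{AB}-\sigma^{AB}\|_1\leq v\leq1$, then
\[|S(A|B)_\rho-S(A|B)_\sigma|\leq2v\log\dim A+(1+v)h\bigl(\tfrac v{1+v}\bigr).\]
If $A$ is classical in both states, the factor $2$ can be omitted.
\end{lemma}

The next two lemmas are routine. The first uses the telescoping argument of \cite{LS}.

\begin{lemma}\label{net}
For every $\eta>0$ there is a finite set $\mathcal Q\subset P(\theta)$ with the following property. For each $q\in P(\theta)$ there is a $q'\in\mathcal Q$ such that $|b_\p(q)-b_\p(q')|\leq\eta$ and $|e_\p(q)-e_\p(q')|\leq\eta$ for all schemes $\p$.
\end{lemma}

\begin{proof}
Fix any distribution on $\mathbf A^k$ and replace $q$ by $q'$ in one position at a time. Consecutive output states have trace distance at most $\frac12\|q-q'\|_1$, and they have the same marginal on the other positions. Their entropies thus differ by a difference of conditional entropies of one position, which Lemma \ref{AFW} bounds independently of $k$. Applying this to the law of $X^k$ and to its conditional laws given $U$ shows that the profiles are uniformly equicontinuous. Finally, $P(\theta)$ is compact.
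\end{proof}

\begin{lemma}\label{proj}
Let $\omega$ be a state, let $P,Q$ be projectors, and let
$\xi:=\sqrt{\tr\omega(\id-P)}+\sqrt{\tr\omega(\id-Q)}$. Then
$\|\omega-PQ\omega QP\|_1\leq2\xi$. If $L\geq PQP$, $c>0$, and $\Lambda:=\{L\geq c\}$, then $\Lambda\leq L/c$ and $\tr\omega(\id-\Lambda)\leq\sqrt c+\xi$.
\end{lemma}

\begin{proof}
From $\id-PQ=(\id-P)+P(\id-Q)$ we get $\|(\id-PQ)\sqrt\omega\|_2\leq\xi$. The first claim follows by the Cauchy--Schwarz inequality. The bound $\Lambda\le L/c$ is clear. Moreover
$\|(\id-\Lambda)PQ\|_\infty^2\leq\|(\id-\Lambda)L(\id-\Lambda)\|_\infty\leq c$, so
$\tr\omega(\id-\Lambda)\leq\|(\id-\Lambda)\sqrt\omega\|_2\leq\sqrt c+\xi$.
\end{proof}

\section{Secrecy Capacity at Fixed Error and Leakage}

\subsection{An Information Density Known to the Sender}\label{density}

For the converse we split an arbitrary code into finitely many schemes. Splitting a code into parts with stable information quantities is an idea of Graves and Wong for classical channels (cf.\ \cite{GW}). In the quantum case the relevant observables do not commute. We show that they are nearly determined by the message and the input word, so that the splitting can be done classically, for many channels at once.

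\begin{lemma}\label{var}
Let $\rho=\sum_xp(x)\omega_x$, where each $\omega_x$ is a product state of $n$ systems of dimension at most $d$. Then
$\sum_xp(x)\Var_{\omega_x}(\log\rho)\leq3dn$.
\end{lemma}

\begin{proof}
We begin with a form of the quantum Efron--Stein inequality (cf.\ \cite{DFMO}). If $\omega$ is a product state, $L,L_1,\dots,L_n$ are Hermitian, and $L_i$ acts trivially on system $i$, then
\begin{equation}\label{ES}
\Var_\omega(L)\leq\sum_i\tr\omega(L-L_i)^2 .
\end{equation}
To see this, let $\psi=\bigotimes_i\psi_i$ purify $\omega$, and let $\Pi_i$ project the $i$-th factor onto $\psi_i$. These projectors commute, so $\id-\prod_i\Pi_i\leq\sum_i(\id-\Pi_i)$. Also $(\id-\Pi_i)L_i\psi=0$. Hence
\[
\Var_\omega(L)=\Bigl\|\Bigl(\id-\prod_i\Pi_i\Bigr)L\psi\Bigr\|^2\leq\sum_i\|(\id-\Pi_i)(L-L_i)\psi\|^2,
\]
which gives (\ref{ES}).

Take $L=\log\rho$ and $L_i=\log\tau_i$, where $\tau_i:=\id_i\otimes\tr_i\rho$. After averaging over $x$, it remains to show $\tr\rho(\log\rho-\log\tau_i)^2\leq3d$. As $\rho$ is a mixture of product states, $\rho\leq\tau_i$. Let $(\alpha_l,\varphi_l)$ and $(\beta_m,\varphi'_m)$ be the eigenvalues and eigenvectors of $\rho$ and $\tau_i$. Let $Y$ equal $\alpha_l/\beta_m$ with probability $\alpha_l|\langle\varphi_l|\varphi'_m\rangle|^2$. The quantity to be bounded is $\Ex(\log Y)^2$. We have
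\[
\Ex Y=\tr\rho\,(\rho^{1/2}\tau_i^{-1}\rho^{1/2})\leq1,\qquad \Ex Y^{-1}\leq\tr\tau_i\leq d .
\]
Since $(\ln y)^2\leq y+y^{-1}-2$, we obtain $\Ex(\log Y)^2\leq(d-1)/(\ln2)^2\leq3d$.
\end{proof}

Let $N$ be a channel of output dimension at most $d$, and let $E$ be the encoder of an $(n,J)$ code. Let $U$ be the uniform message and $X\sim E(\cdot|U)$ the input word. Put
\[
\omega_x:=N^{\otimes n}(x),\qquad\rho_j:=\sum_xE(x|j)\omega_x,\qquad\rho:=\frac1J\sum_j\rho_j .
\]
For pairs $(j,x)$ of positive probability we define
\[
\iota_N(j,x):=\tr\omega_x(\log\rho_j-\log\rho),
\]
and we regard $\iota_N=\iota_N(U,X)$ as a random variable. The first two statements below are analogues of the information spectrum bounds (cf.\ \cite{VH,HN}).

\begin{lemma}\label{spectrum}
Let $a:=n^{3/4}$. There are numbers $\zeta_n\to0$, depending only on $n$ and $d$, such that the following hold.

1) For every measurement $\{D_j\}$,
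\[\Pr\{\iota_N<\log J-4a\}\leq1-\frac1J\sum_j\tr\rho_jD_j+\zeta_n .\]

2) For every state $\sigma$,
\[\Pr\{\iota_N>4a\}\leq\frac1{2J}\sum_j\|\rho_j-\sigma\|_1+\zeta_n .\]

3) Let $\mathcal E$ be an event determined by $(U,X)$ with probability $p>0$. Let $\chi_{\mathcal E}$ be the value of $\chi(U;N^{\otimes n})$ under the conditional law given $\mathcal E$. Then
\[\bigl|\chi_{\mathcal E}-\Ex[\iota_N\mid\mathcal E]\bigr|\leq\log(1/p) .\]
\end{lemma}

\begin{proof}
Write $\iota_N=f-f'$, where $f:=-\tr\omega_X\log\rho\geq0$ and $f':=-\tr\omega_X\log\rho_U$. Let $l:=\lfloor f/a\rfloor$. Since $\Ex f=S(\rho)\leq n\log d$, Markov's inequality gives $\Pr\{l\geq n\}\leq(\log d)/a$. Put
\[
\xi:=a^{-1}\Bigl(\sqrt{\Var_{\omega_X}(\log\rho)}+\sqrt{\Var_{\omega_X}(\log\rho_U)}\Bigr).
\]
Lemma \ref{var}, applied to $\rho$ and to each $\rho_j$, gives $\Ex\xi\leq2\sqrt{3d}\,n^{-1/4}$. The support of $\omega_X$ lies in those of $\rho$ and $\rho_U$, so their kernels have probability zero in the state $\omega_X$.

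1) Define
\[P_l:=\{\rho\geq2^{-(l+2)a}\},\qquad Q_{j,l}:=\{\rho_j\leq J2^{-(l+3)a}\}.\]
Consider a pair $(j,x)$ with $\iota_N<\log J-4a$. It has $f<(l+1)a$ and $f'>(l+4)a-\log J$. Chebyshev's inequality and Lemma \ref{proj} give
\[
\tr\omega_xD_j\leq\tr D_jP_lQ_{j,l}\,\omega_x\,Q_{j,l}P_l+2\xi .
\]
For each fixed value of $l$, the average of the first term on the right over all pairs $(j,x)$ is
\[
\frac1J\sum_j\tr D_jP_lQ_{j,l}\rho_jQ_{j,l}P_l\leq2^{-(l+3)a}\tr P_l\leq2^{-a}.
\]
Summing over $l<n$, we see that the probability of correct decoding is at most
\[
\Pr\{\iota_N\geq\log J-4a\}+\frac{\log d}a+n2^{-a}+2\Ex\xi .
\]

2) This time define
\[P_l:=\{\rho\leq2^{-(l-1)a}\},\qquad Q_{j,l}:=\{\rho_j\geq2^{-(l-2)a}\},\]
and $\Lambda_j:=\{\sum_{l=0}^{n-1}P_lQ_{j,l}P_l\geq1/n\}$. From $Q_{j,l}\leq2^{(l-2)a}\rho_j$ we get
\[
\frac1J\sum_j\Lambda_j\leq n\sum_{l=0}^{n-1}2^{(l-2)a}P_l\rho P_l\leq n^22^{-a}\,\id .
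\]
A pair $(j,x)$ with $\iota_N>4a$ has $f\geq la$ and $f'<(l-3)a$. If also $l<n$, then Chebyshev's inequality and Lemma \ref{proj} give $\tr\omega_x\Lambda_j\geq1-n^{-1/2}-\xi$. Therefore
\begin{align*}
\frac1{2J}\sum_j\|\rho_j-\sigma\|_1&\geq\frac1J\sum_j\tr(\rho_j-\sigma)\Lambda_j\\
&\geq\Pr\{\iota_N>4a\}-\frac{\log d}a-n^{-1/2}-\Ex\xi-n^22^{-a}.
\end{align*}

3) Let $\rho'$ and $\rho'_j$ be the average output states given $\mathcal E$ and given $\mathcal E\cap\{U=j\}$. Let $p_j:=\Pr\{\mathcal E\mid U=j\}$, and consider only those $j$ with $p_j>0$. Then
\[
\Ex[\iota_N\mid\mathcal E]=\chi_{\mathcal E}+D(\rho'\|\rho)-\sum_j\frac{p_j}{Jp}D(\rho'_j\|\rho_j).
\]
We have $p\rho'\leq\rho$ and $p_j\rho'_j\leq\rho_j$. By operator monotonicity of the logarithm, $0\le D(\rho'\|\rho)\leq\log\frac1p$. Likewise the sum lies between $0$ and $\sum_j\frac{p_j}{Jp}\log\frac1{p_j}$, which is at most $\log\frac1p$ by Jensen's inequality.
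\end{proof}

\subsection{The Capacity Formula}\label{formula}

\begin{theorem}\label{main}
Let $\{(W_t,V_t):t\in\theta\}$ be an arbitrarily varying classical-quantum wiretap channel, and let $\epsilon,\delta\in[0,1)$.

1) $C_{ran}(\epsilon,\delta)=F(\epsilon,\delta)$.

2) If the channel is not symmetrizable, then
\[C_s(\epsilon,\delta)=F(\epsilon,\delta).\]
This remains true with maximal error and maximal leakage in place of $P_e$ and $\Delta$. For $\delta=0$ it also remains true if the leakage condition is replaced by $\max_{t^n}\chi(U;V_{t^n})\to0$, or by $\max_{t^n}\chi(U;V_{t^n})=o(n)$, where $U$ is the uniform message.

3) If the channel is symmetrizable and $\epsilon<\frac12$, then $C_s(\epsilon,\delta)=0$.
\end{theorem}

\begin{proof}
The direct part combines random wiretap codes \cite{De,CWY} with Ahlswede's robustification \cite{Ahl86} and elimination \cite{Ahl78} techniques. Let $R>0$ and $\mu$ satisfy (\ref{adm}), and let $0<\eta<R/8$. By repetition we may assume that all schemes in the support of $\mu$ have the same length $k$. Let $n$ be a large multiple of $k$, and put
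\[J:=\lceil2^{n(R-8\eta)}\rceil,\qquad\nu:=(n+1)^{|\theta|}.\]
We call a quantity \emph{negligible} if it is at most $2^{-cn}$ for all large $n$, where $c>0$ and the threshold for $n$ do not depend on messages, states, or state distributions.

\step{i) A Random Code for One Scheme}
Fix $(\p,\lambda)$ in the support of $\mu$, and let $L:=\lceil2^{n(\lambda+3\eta)}\rceil$. Draw independent words $u_{j,l}$ for $j\leq J$ and $l\leq L$, each consisting of $n/k$ independent copies of $U$. To send $j$, the sender picks $l$ uniformly and applies the conditional law of $X^k$ given $U$ to each letter of $u_{j,l}$.

Let $N$ be $W_q$ or $\hat V_q$. Let $\omega_u$ be the output of $N^{\otimes n}$ for the word $u$. Put $\bar\omega:=\Ex\omega_u$, $\bar S:=S(\bar\omega)$, and $S':=\Ex S(\omega_u)$. Then $\bar S-S'$ is $nb_\p(q)$ or $ne_\p(q)$, respectively. Let $\Pi$ be the spectral projector of $\bar\omega$ for the interval $[2^{-\bar S-n\eta},2^{-\bar S+n\eta}]$, and let $\Pi_u$ be that of $\omega_u$ for $[2^{-S'-n\eta},2^{-S'+n\eta}]$. Then
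\begin{equation}\label{typ}
\tr\bar\omega(\id-\Pi)\quad\text{and}\quad\Ex\tr\omega_u(\id-\Pi_u)\quad\text{are negligible.}
\end{equation}
Indeed, each is the probability that a sum of $n/k$ independent copies of a variable $Y\geq0$ deviates from its mean by more than $n\eta$. Here $Y$ is minus the logarithm of an eigenvalue, and $\Ex2^Y\leq d^k$. The Chernoff bound is therefore uniform in $N$.

\emph{Secrecy.} Let $N=\hat V_q$ with $e_\p(q)\leq\lambda$, and put $\tilde\omega_u:=\Pi\Pi_u\omega_u\Pi_u\Pi$. By (\ref{typ}) and Lemma \ref{proj}, $\Ex\|\omega_u-\tilde\omega_u\|_1$ is negligible. We have $\tr\Pi\leq2^{\bar S+n\eta}$ and $\tr\tilde\omega_u^2\leq2^{-S'+n\eta}$. By independence and the Cauchy--Schwarz inequality,
\[
\Ex\Bigl\|\frac1L\sum_l\tilde\omega_{u_{j,l}}-\Ex\tilde\omega_u\Bigr\|_1
\leq\Bigl(\frac{\tr\Pi\cdot\Ex\tr\tilde\omega_u^2}L\Bigr)^{1/2}\leq2^{-n\eta/2}.
\]
So the output for each message has negligible expected distance from $\bar\omega$. The outputs are block diagonal in $t^n$, and thus
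\begin{equation}\label{sec}
\sum_{t^n}q^n(t^n)\,\Ex\,\mathrm{dist}(j,j',t^n)\quad\text{is negligible if }e_\p(q)\leq\lambda .
\end{equation}

\emph{Decoding.} Let $\mathcal G$ be the set of types $q$ of sequences in $\theta^n$ with $b_\p(q)\geq R+\lambda$. Then $|\mathcal G|\leq\nu$. If $\mathcal G$ is empty, take any decoder. Otherwise mark the objects belonging to $N=W_q$ with a superscript $q$, and define
\[
\Omega:=\sum_{q\in\mathcal G}\bar\omega^q,\qquad
P^q:=\{\Omega\leq2^{-\bar S^q+2n\eta}\},\qquad
\Lambda_u:=\Bigl\{\sum_{q\in\mathcal G}P^q\Pi^q_uP^q\geq2^{-n\eta}\Bigr\}.
\]
The rank of $\id-P^q$ is at most $\nu2^{\bar S^q-2n\eta}$. Hence
\[\tr\bar\omega^q(\id-P^q)\leq\tr\bar\omega^q(\id-\Pi^q)+\nu2^{-n\eta}.\]
By (\ref{typ}) and Lemma \ref{proj}, $\Ex\tr\omega^q_u(\id-\Lambda_u)$ is negligible for $q\in\mathcal G$. Furthermore,
\[
\tr\Omega\Lambda_u\leq2^{n\eta}\sum_{q\in\mathcal G}2^{-\bar S^q+2n\eta}\tr\Pi^q_u\leq\nu2^{-n(R+\lambda-4\eta)} .
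\]
The receiver decodes $(j,l)$ with the square root measurement of the operators $\Lambda_{u_{j,l}}$, completed arbitrarily. By Lemma \ref{HN} and $\bar\omega^q\leq\Omega$, the expected error for each pair on $W_q^{\otimes n}$ is at most
\[2\Ex\tr\omega^q_u(\id-\Lambda_u)+4JL\nu2^{-n(R+\lambda-4\eta)}.\]
The last term is at most $16\nu2^{-n\eta}$. Thus
\begin{equation}\label{rel}
\sum_{t^n}q^n(t^n)\,\Ex\,\mathrm{err}(j,t^n)\quad\text{is negligible if }q\in\mathcal G .
\end{equation}

\step{ii) Arbitrary State Sequences}
Draw $(\p,\lambda)$ from $\mu$, draw a code as in i), and apply a uniformly random permutation to its $n$ positions. For a given $t^n$ of type $q$, the permutation amounts to replacing $t^n$ by a uniform element of its type class. This class has $q^n$-probability at least $1/\nu$. We use (\ref{sec}) and (\ref{rel}) where they apply, and the trivial bound $1$ elsewhere. By (\ref{adm}) there is a $c>0$ such that for all large $n$ and all $j,j',t^n$,
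\[
\Ex\,\mathrm{err}(j,t^n)\leq\epsilon+2^{-cn},\qquad\Ex\,\mathrm{dist}(j,j',t^n)\leq\delta+2^{-cn}.
\]

Now draw $n^6$ such codes $\mathcal C^\gamma$ independently. By Hoeffding's inequality, each of these $2^{O(n)}$ expectations is exceeded by its empirical mean by more than $n^{-2}$ with probability at most $\exp(-2n^2)$. So there is a family of codes such that for all $j,j',t^n$,
\begin{equation}\label{family}
\frac1{n^6}\sum_\gamma\mathrm{err}^\gamma(j,t^n)\leq\epsilon+\frac2{n^2},\qquad
\frac1{n^6}\sum_\gamma\mathrm{dist}^\gamma(j,j',t^n)\leq\delta+\frac2{n^2}.
\end{equation}
Other block lengths are handled by padding. This proves $C_{ran}(\epsilon,\delta)\geq F(\epsilon,\delta)$.

\step{iii) A Deterministic Code}
Suppose the channel is not symmetrizable. For a total length $n'$ put $n:=k\lfloor(n'-\sqrt{n'})/k\rfloor$. The sender chooses $\gamma$ uniformly, transmits it in the first $n'-n$ positions, and then uses $\mathcal C^\gamma$. For the first part he takes a code from Lemma \ref{AB}, divides its messages into $n^6$ classes whose sizes differ by at most one, and sends a uniform member of class $\gamma$. This at most doubles the average error, so $\gamma$ is recovered with probability $1-o(1)$, uniformly in the states.

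By (\ref{family}) the maximal error is at most $\epsilon+o(1)$. For message $j$ the eavesdropper holds a state $n^{-6}\sum_\gamma\tau^\gamma\otimes\rho^\gamma_{j,t^n}$, in which $\tau^\gamma$ does not depend on $j$. So the maximal leakage is at most $\delta+2n^{-2}$. If $\delta=0$, then each of these states is within $2n^{-2}$ of their average, and Lemma \ref{AFW} shows that the Holevo quantity is $O(1/n)$. Since $n/n'\to1$ and $\eta$ is arbitrary, all direct statements in 2) follow.

\step{iv) The Converse}
Let $R$ be $(\epsilon,\delta)$-achievable with shared randomness $\gamma$. This includes deterministic codes. Fix $\eta>0$ and take $\mathcal Q$ from Lemma \ref{net}. For each value of $\gamma$, form the information densities of the corresponding encoder. They define two random subsets of $\mathcal Q$,
\[
\mathcal A_n:=\{q\in\mathcal Q:\iota_{W_q}\geq n(R-\eta)\},\qquad
\mathcal B_n:=\{q\in\mathcal Q:\iota_{\hat V_q}\leq n\eta\},
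\]
which are functions of $(\gamma,U,X)$.

The error of a code on $W_q^{\otimes n}$ is the $q^n$-average of $P_e(\cdot,t^n)$. For a suitable block diagonal $\sigma$, the distance in part 2) of Lemma \ref{spectrum} with $N=\hat V_q$ is the $q^n$-average of $\Delta(\cdot,t^n)$. Applying parts 1) and 2) of that lemma and averaging over $\gamma$, we obtain for every $q\in\mathcal Q$
\begin{equation}\label{pattern}
\limsup_{n}\Pr\{q\notin\mathcal A_n\}\leq\epsilon,\qquad
\limsup_{n}\Pr\{q\notin\mathcal B_n\}\leq\delta .
\end{equation}

The pair $(\mathcal A_n,\mathcal B_n)$ takes values in a finite set that does not depend on $n$. Along a subsequence its law converges to some $\mu_0$. Let $(\mathcal A,\mathcal B)$ have $\mu_0$-probability $p>0$. Choose $n$ in the subsequence so large that this value has probability at least $p/2$ and that $\log(2/p)\leq n\eta$. Then choose a $\gamma$ given which it has probability at least $p/2$. Let $\p(\mathcal A,\mathcal B)$ be the law of $(U,X)$ given this $\gamma$ and given $(\mathcal A_n,\mathcal B_n)=(\mathcal A,\mathcal B)$. It is a scheme of length $n$. By part 3) of Lemma \ref{spectrum} its profiles satisfy
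\[
b(q)\geq R-2\eta\quad\text{for }q\in\mathcal A,\qquad e(q)\leq2\eta\quad\text{for }q\in\mathcal B .
\]
Let $\mu$ be the law of $(\p(\mathcal A,\mathcal B),3\eta)$ under $\mu_0$. By (\ref{pattern}) and Lemma \ref{net}, it satisfies (\ref{adm}) with $R-6\eta$ in place of $R$. Hence $R\leq F(\epsilon,\delta)$.

Now suppose instead that the codes are deterministic and $\max_{t^n}\chi(U;V_{t^n})=o(n)$. Then $\Ex\iota_{\hat V_q}=o(n)$. By part 3) of Lemma \ref{spectrum}, an event of probability $p$ contributes at least $-p\log\frac1p\geq-1$ to this expectation. Taking the event $\{\iota_{\hat V_q}\leq n\eta\}$ gives $n\eta\Pr\{q\notin\mathcal B_n\}\leq o(n)+1$. So (\ref{pattern}) holds with $\delta=0$, and the rest is unchanged.

\step{v) Symmetrizable Channels}
This is the argument of \cite{Er}. The jammer encodes a uniform message $j'$ and passes the word through $\tau$ to obtain his states. The legal output $\omega_{j,j'}$ is then symmetric in $j$ and $j'$. For $j\neq j'$ we have $\tr\omega_{j,j'}D_j+\tr\omega_{j',j}D_{j'}\leq1$. Hence $\max_{t^n}P_e\geq\frac12-\frac1{2J}$, which proves 3).
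\end{proof}

\begin{remark}\label{zero}
At zero tolerance Definition \ref{defF} reads
\[F(0,0)=\sup_\p\bigl(\min_qb_\p(q)-\max_re_\p(r)\bigr).\]
This is at least every term of the sequence in (\ref{old}). Conversely, for a non-symmetrizable channel, insert the codes of step iii) into (\ref{old}) with $U$ the message. Fano's inequality then shows that the lower limit of the sequence is at least $F(0,0)$. So Theorem \ref{main} contains formula (\ref{old}).
\end{remark}

\section{Dependence on the Tolerances}

\subsection{General Bounds and Commuting Outputs}\label{bounds}

\begin{corollary}\label{compare}
Let the channel be non-symmetrizable, and let $\epsilon+\delta<1$.

1) $C_s\leq C_s(\epsilon,\delta)\leq C_s/(1-\epsilon-\delta)$.

2) If the states $W_t(x)$ commute with each other, and so do the states $V_t(x)$, then $C_s(\epsilon,\delta)=C_s$.

3) $\displaystyle\sup_{\epsilon'<1}C_s(\epsilon',0)=\inf_q\sup_\p\bigl(b_\p(q)-\max_re_\p(r)\bigr)$.
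\end{corollary}

By 3) and Remark \ref{zero}, the strong converse at vanishing leakage holds exactly when the optimizations over $\p$ and $q$ can be interchanged.

\begin{proof}
1) This is the usual weak converse. Regard a code with worst-case error $\epsilon'$ and worst-case leakage $\delta'$ as a scheme, with $U$ the message. Fano's inequality and the Holevo bound give $nb(q)\geq(1-\epsilon')\log J-1$. Lemma \ref{AFW} gives $ne(r)\leq\delta'\log J+2$. Hence $nF(0,0)\geq(1-\epsilon'-\delta')\log J-3$.

2) Let $P_1(q,r)$ be the supremum of $b_\p(q)-e_\p(r)$ over schemes of length one. The pair $(W_q,\hat V_r)$ is a classical wiretap channel, so schemes of every length satisfy $b_\p(q)-e_\p(r)\leq P_1(q,r)$ \cite{CK}. Suppose (\ref{adm}) holds. Since $\epsilon+\delta<1$, for all $q,r$ some pair $(\p,\lambda)$ has both $b_\p(q)\geq R+\lambda$ and $e_\p(r)\leq\lambda$. Thus $F(\epsilon,\delta)\leq\inf_{q,r}P_1(q,r)$.

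For a scheme of length one, $b_\p(q)-e_\p(r)$ is continuous and convex in $(q,r)$. By the minimax theorem \cite{Fan}, some finite convex combination of these functions exceeds $\inf P_1-\eta$ everywhere, for any given $\eta>0$. We may take its weights rational and realize it by concatenation. Hence $F(0,0)\geq\inf P_1$.

3) If (\ref{adm}) holds with error below one and $\delta=0$, then every pair in the support has $\lambda\geq\max_re_\p(r)$, and for each $q$ one of them has $b_\p(q)\geq R+\lambda$. This gives ``$\leq$''. For ``$\geq$'', take $\mathcal Q$ from Lemma \ref{net} and choose an $\eta$-optimal scheme for each of its points. Let $\mu$ be uniform over these choices, with $\lambda=\max_re_\p(r)$. This attains the right side up to $2\eta$ with $\epsilon'=1-1/|\mathcal Q|$.
\end{proof}

\begin{remark}
In the spirit of the strong code concept of \cite{BCDN}, the first part of our code word need not be public. If the channel is not symmetrizable, $\epsilon+\delta<1$, and $C_s(\epsilon,\delta)>0$, then $C_s>0$ by 1). In step iii) we may therefore send $\gamma$ with a code from Theorem \ref{main} at zero tolerance. The first part then gives the eavesdropper vanishing information about $\gamma$. We make no claim about what the second part reveals about $\gamma$.
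\end{remark}

\subsection{Activation by a Public Quantum Channel}\label{activation}

For $0<\kappa<1$ let $\mathsf N_\kappa$ be the following classical wiretap channel. The input is $X\in\{0,1,2\}$. The legal output $Y$ is uniform on the two symbols different from $X$. The eavesdropper's output $Z$ equals $X$ with probability $1-\kappa$ and is an erasure otherwise. In the next three lemmas the channel noise is independent of all other systems.

We first show that a quantum system $C$ given to both receivers creates an advantage for the legal one, however small $\kappa$ is. The mechanism is a logarithmic singularity of the entropy, as in \cite{Si}.

\begin{lemma}\label{act}
For every $\kappa\in(0,1)$ there are unit vectors $\psi_{x,u}\in\mathbb C^3$, where $x\in\{0,1,2\}$ and $u\in\{0,1\}$, with the following property. If $X$ and $U$ are independent and uniform and $C$ is in the state $\psi_{X,U}$, then $I(U;C)=0$ and
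\[\alpha(\kappa):=I(U;YC)-I(U;ZC)>0 .\]
\end{lemma}

\begin{proof}
For $0<\beta<\frac13$ take
\[
\psi_{x,u}:=\Bigl(\sqrt{1-\beta}\cos\tfrac{2\pi x}3,\ \sqrt{1-\beta}\sin\tfrac{2\pi x}3,\ (-1)^u\sqrt\beta\Bigr).
\]
The three planar vectors sum to zero, so the state averaged over $x$ does not depend on $u$. Thus $I(U;C)=0$. Also $I(U;XC)=h(\beta)$, and so $I(U;ZC)=(1-\kappa)h(\beta)$.

Given $Y$, the state of $C$ has eigenvalues $\beta$, $\frac14(1-\beta)$, and $\frac34(1-\beta)$. Given $Y$ and $U$, it is an equal mixture of two vectors with inner product $-\frac12+\frac32\beta$. Therefore
\[
I(U;YC)=h(\beta)+(1-\beta)h(\tfrac14)-h(\tfrac14+\tfrac34\beta)=h(\beta)-O(\beta).
\]
The advantage is $\kappa h(\beta)-O(\beta)$, which is positive for small $\beta$.
\end{proof}

Next we show that the advantage per qubit of $C$ is $O(\kappa)$, for any coding over any number of uses. This requires a strong data processing inequality that is uniform in the input distribution and in the quantum system. The comparison of relative entropies with weighted quadratic forms in its proof follows \cite{GR}.

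\begin{lemma}\label{sdpi}
Every classical-quantum state of $X$ and a system $C$ satisfies $I(Y;C)\leq\frac{17}{18}I(X;C)$.
\end{lemma}

\begin{proof}
We use natural logarithms in this proof. Let $X=x$ have probability $p_x$, and let $\rho_x$ be the corresponding state of $C$. By continuity we may assume that all $p_x$ are positive and all $\rho_x$ are invertible. By symmetry we may assume that $p_0$ is largest. For $\sigma>0$ and Hermitian $L$ put
\[
\|L\|_\sigma^2:=\int_0^\infty\tr L(\sigma+z)^{-1}L(\sigma+z)^{-1}\,dz .
\]
This positive quadratic form is the Hessian of $-S$ at $\sigma$. It decreases when $\sigma$ increases, and $\|L\|^2_{c\sigma}=c^{-1}\|L\|^2_\sigma$. For weights $p,p'>0$ let
\[
\Xi(p,\rho;p',\rho'):=(p+p')S\Bigl(\frac{p\rho+p'\rho'}{p+p'}\Bigr)-pS(\rho)-p'S(\rho').
\]
Integrating the second derivative of the entropy along a segment gives
\begin{align}
\Xi(p,\rho;p',\rho')&=\int_0^1\min\{vp,(1-v)p'\}\,\|\rho-\rho'\|^2_{(1-v)\rho+v\rho'}\,dv,\label{green}\\
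D(\rho'\|\rho)&=\int_0^1(1-v)\,\|\rho-\rho'\|^2_{(1-v)\rho+v\rho'}\,dv.\label{taylor}
\end{align}
Write $\Xi_{xx'}:=\Xi(p_x,\rho_x;p_{x'},\rho_{x'})$ and $\tau:=(p_0\rho_0+p_1\rho_1)/(p_0+p_1)$. Then $\rho_0\leq2\tau$, and
\[
I(X;C|Y)=\tfrac12(\Xi_{01}+\Xi_{02}+\Xi_{12}),\qquad
I(X;C)=\Xi_{01}+\Xi(p_0+p_1,\tau;p_2,\rho_2).
\]
Apply (\ref{green}) to the last term, and use $\|\tau-\rho_2\|^2\leq2\|\rho_0-\rho_2\|^2+2\|\tau-\rho_0\|^2$ at the base point $\sigma_v:=(1-v)\tau+v\rho_2$. This yields two integrals.

In the first, the weight is at most $2\min\{vp_0,(1-v)p_2\}$, and $\sigma_v\geq\frac12((1-v)\rho_0+v\rho_2)$. So it contributes at most $8\Xi_{02}$.

In the second, the weight is at most $(1-v)p_0$, and $\sigma_v\geq(1-v)\tau$. So it contributes at most $2p_0\|\tau-\rho_0\|_\tau^2$. By (\ref{taylor}) and $\rho_0\leq2\tau$,
\[\Xi_{01}\geq p_0D(\rho_0\|\tau)\geq\tfrac14p_0\|\tau-\rho_0\|_\tau^2,\]
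so this contribution is at most $8\Xi_{01}$.

Altogether $I(X;C)\leq9\Xi_{01}+8\Xi_{02}\leq18I(X;C|Y)$. The claim follows from $I(X;C)=I(Y;C)+I(X;C|Y)$.
\end{proof}

\begin{lemma}\label{slope}
Let $0<\kappa<\frac1{18}$. Consider any joint state of classical variables $U,K,X^n$ and a quantum system $C$, and let $Y^n,Z^n$ be the outputs of $n$ uses of $\mathsf N_\kappa$ with input $X^n$. Then
\[I(U;Y^nCK)-I(U;Z^nCK)\leq18\kappa\log\dim C .\]
\end{lemma}

\begin{proof}
Denote the left side by $\Gamma$, and put $\Gamma':=I(UC;Z^n|K)-I(UC;Y^n|K)$. By the chain rule, and since $Z^n$ and $K$ are classical,
\begin{equation}\label{budget}
\Gamma+\Gamma'=I(C;Z^n|K)-I(C;Y^n|K)\leq\log\dim C .
\end{equation}
Let $K_i:=(K,Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_n)$ and $\Sigma:=\sum_iI(UC;X_i|K_i)$. As in \cite{CK}, we exchange $Z_i$ for $Y_i$ one position at a time. Data processing for $Y_i$ and the erasure form of $Z_i$ give
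\[
\Gamma=\sum_i\bigl(I(U;Y_i|CK_i)-I(U;Z_i|CK_i)\bigr)\leq\kappa\sum_iI(U;X_i|CK_i)\leq\kappa\Sigma .
\]
The variable $K_i$ is classical. For each of its values we apply Lemma \ref{sdpi} to the system $UC$, and obtain
\[
\Gamma'=\sum_i\bigl(I(UC;Z_i|K_i)-I(UC;Y_i|K_i)\bigr)\geq\bigl(\tfrac1{18}-\kappa\bigr)\Sigma .
\]
Hence $\Gamma'\geq(\frac1{18\kappa}-1)\Gamma$, and (\ref{budget}) completes the proof.
\end{proof}

\subsection{Optimality of the Weak Converse}\label{optimal}

\begin{theorem}\label{sharp}
For all integers $T\geq2$ and $M\geq1$ there is a non-symmetrizable arbitrarily varying classical-quantum wiretap channel with $T$ states such that
\[
\left|C_s(\epsilon,\delta)-\frac M{\lceil T(1-\epsilon-\delta)\rceil}\right|\leq1
\]
for all $\epsilon,\delta\geq0$ with $\epsilon+\delta<1$.
\end{theorem}

\begin{proof}
Each state will carry a public quantum channel and many copies of some $\mathsf N_\kappa$. The public channel is too small to be of much use to the copies in the same state, but large enough to activate the copies in every earlier state.

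\step{i) Construction of the Channel}
Let $\theta=\{1,\dots,T\}$. For $t=1,\dots,T$ define successively
\[
\ell_t:=\sum_{t'<t}m_{t'},\qquad\kappa_t:=\frac1{36(\ell_t+1)},\qquad
m_t:=\Bigl\lceil\frac{8M}{\alpha(\kappa_t)}\Bigr\rceil,
\]
with $\alpha$ from Lemma \ref{act}. An input letter consists of a switch $s\in\theta$, a string $w\in\{0,1\}^M$, and three fields for each $t\in\theta$:
\begin{itemize}
\item a word $x_t\in\{0,1,2\}^{m_t}$;
\item the description of a product state $\Psi_t$ of $\ell_t$ qutrits, which for each $t'<t$ contains a group of $m_{t'}$ vectors from Lemma \ref{act} for $\kappa_{t'}$;
\item a binary string $v_t$, whose length is fixed in step iv).
\end{itemize}
In state $t$ both receivers obtain $t$, $s$, $v_t$, and a copy of $\Psi_t$. The word $x_t$ passes through $m_t$ copies of $\mathsf N_{\kappa_t}$, and each receiver obtains his outputs of these copies. In addition, the legal receiver obtains $w$ if $s=t$, and the zero string otherwise. The fields belonging to other states are discarded.

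The input alphabet is finite. Legal outputs for inputs with different switches are orthogonal, whatever the states are. So the channel is not symmetrizable, and $C_s(\epsilon,\delta)=F(\epsilon,\delta)$ by Theorem \ref{main}. Put $g:=\lceil T(1-\epsilon-\delta)\rceil$.

\step{ii) The Upper Bound}
Consider a scheme $\p$ of length $k$, and let $\pi_t$ be the expected fraction of its letters with switch $t$. Let the state be constantly $t$. Given the switches, the strings $w$ seen by the legal receiver have entropy at most $kM\pi_t$. Removing them lowers his Holevo quantity by at most this amount. To what remains we apply Lemma \ref{slope}, with $K$ the common classical outputs and $C$ the $k\ell_t$ qutrits. Writing $t$ also for the point mass at $t$, we obtain
\begin{equation}\label{pure}
b_\p(t)-e_\p(t)\leq M\pi_t+18\kappa_t\ell_t\log3\leq M\pi_t+1 .
\end{equation}
Suppose (\ref{adm}) holds. For each $t$ we have $b_\p(t)-e_\p(t)\geq R$ with $\mu$-probability at least $1-\epsilon-\delta$. Hence some scheme satisfies this for at least $g$ states. Summing (\ref{pure}) over $g$ of them gives $gR\leq M+g$.

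\step{iii) Three Schemes}
We describe three schemes that use disjoint parts of the input. Unused fields are held constant. Both receivers know the states, and given the states the different parts are transmitted independently. So if the schemes are repeated to a common length and run side by side independently, their profiles add.

\emph{The first scheme} depends on a set $\theta'\subset\theta$ of size $g$. It has length $g$. The switch runs through $\theta'$, and $U$ consists of the uniformly chosen strings $w$. Its profiles are $b(q)=\frac Mgq(\theta')$ and $e(q)=0$.

\emph{The second scheme} has length two. For each $t$ choose independent uniform words $\mathbf x_t\in\{0,1,2\}^{m_t}$ and $\mathbf u_t\in\{0,1\}^{m_t}$, and let $U:=(\mathbf u_t)_{t\in\theta}$. The first letter has $x_t=\mathbf x_t$ for all $t$. In the second letter, for all $t<t'$, group $t$ of $\Psi_{t'}$ consists of the vectors $\psi_{\mathbf x_t(i),\mathbf u_t(i)}$, $i=1,\dots,m_t$.

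Suppose the two states are $(t,t')$. The outputs belonging to different pairs $(\mathbf x_{t''},\mathbf u_{t''})$ are independent, so their Holevo quantities add. A group of qutrits seen without the outputs for its word contributes zero, since $I(U;C)=0$ in Lemma \ref{act}. The outputs for a word seen without its qutrits also contribute zero. Both are seen only if $t''=t<t'$, and then the legal receiver has the advantage $m_t\alpha(\kappa_t)\geq8M$. Hence
\[
b(q)-e(q)\geq4M\sum_{t<t'}q(t)q(t')=2M\Bigl(1-\sum_tq(t)^2\Bigr)\geq2M\bigl(1-\max_tq(t)\bigr).
\]

\emph{The third scheme} depends on a continuous function $\phi\geq0$ on $P(\theta)$. It has a large length $k$. For each $t^k\in\theta^k$, the variable $U$ contains an independent uniform string of $\lceil k\phi(q)\rceil$ bits, where $q$ is the type of $t^k$. Split this string into $k$ shares that are uniform subject to their sum modulo $2$ being the string. Write share $i$ into a place reserved for $t^k$ in the field $v_{t_i}$ of letter $i$.

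Under the state sequence $t^k$ both receivers learn the string belonging to $t^k$. Of every other string they miss a share, so they learn nothing about it. The two profiles therefore coincide, and they are within $1/k$ of the Bernstein polynomial of $\phi$ of degree $k$. These polynomials converge uniformly to $\phi$. We choose $k$ so that the profiles are within $\frac12$ of $\phi$.

\step{iv) The Lower Bound}
Let $b_0,e_0$ be the profiles of the first two schemes together, and let
\[O(\theta'):=\{q\in P(\theta):q(t)>\tfrac12\text{ for some }t\notin\theta'\}.\]
Then
\begin{equation}\label{adv}
b_0(q)-e_0(q)\geq\frac Mg\,q(\theta')+2M\bigl(1-\max_tq(t)\bigr)\geq\frac Mg\qquad\text{for }q\notin O(\theta').
\end{equation}
Indeed, if $\max_tq(t)\leq\frac12$, the second term is at least $M$. Otherwise the maximum is attained in $\theta'$, and the second term is at least $2M(1-q(\theta'))$.

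Put $\lambda_0:=\max_qe_0(q)$ and $\lambda:=\lambda_0+\frac12$. Define two non-negative continuous functions
\[
\phi_1:=\lambda_0-e_0,\qquad\phi_2:=\phi_1+\max\bigl\{0,\tfrac Mg-b_0+e_0\bigr\}.
\]
Let $\p_1(\theta')$ and $\p_2(\theta')$ be obtained by adding the third scheme for $\phi_1$ and for $\phi_2$. As $\theta'$ ranges over all non-empty subsets of $\theta$, only finitely many functions occur, and they do not depend on the length of the fields $v_t$. We fix this length large enough for all of them. The channel is then independent of $\epsilon$ and $\delta$.

Let $R:=M/g-1$, which we may assume is non-negative. By (\ref{adv}):
\begin{itemize}
\item $\p_1(\theta')$ has $e\leq\lambda$ everywhere, and $b\geq R+\lambda$ outside $O(\theta')$;
\item $\p_2(\theta')$ has $b\geq R+\lambda$ everywhere, and $e\leq\lambda$ outside $O(\theta')$.
\end{itemize}
Choose $\theta'$ uniformly among the sets of size $g$. A given $q$ has at most one state with $q(t)>\frac12$, so it lies in $O(\theta')$ with probability at most $1-g/T\leq\epsilon+\delta$. Independently, use $\p_1(\theta')$ with probability $\epsilon/(\epsilon+\delta)$, and $\p_2(\theta')$ otherwise. If $\epsilon=\delta=0$, use either one. The resulting distribution satisfies (\ref{adm}). Hence $F(\epsilon,\delta)\geq M/g-1$.
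\end{proof}

\begin{corollary}
For all $\epsilon,\delta\geq0$ with $\epsilon+\delta<1$,
\[
\sup\frac{C_s(\epsilon,\delta)}{C_s}=\frac1{1-\epsilon-\delta},
\]
where the supremum is over all arbitrarily varying classical-quantum wiretap channels with $C_s>0$, with no bound on the alphabets, the number of states, or the dimensions. One sequence of channels approaches the supremum for all these $(\epsilon,\delta)$.
\end{corollary}

\begin{proof}
By part 3) of Theorem \ref{main}, a channel with $C_s>0$ is not symmetrizable. So Corollary \ref{compare} gives ``$\leq$''. Now take $M=T^2$ in Theorem \ref{sharp} and let $T\to\infty$. Then $C_s/T\to1$ and $C_s(\epsilon,\delta)/T\to1/(1-\epsilon-\delta)$.
\end{proof}

\begin{remark}
The channel of Theorem \ref{sharp} has $C_s\leq M/T+1$ and $C_s(1-\frac1T,0)\geq M-1$. By part 3) of Corollary \ref{compare}, every memoryless wiretap channel $(W_q,\hat V_r)$ derived from it has secrecy capacity at least $M-1$. Thus the smallest of these capacities can exceed (\ref{old}) by a factor arbitrarily close to the number of states.
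\end{remark}

\end{document}
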